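# A short proof of the finite element estimates for the control of non-monotone and non-coercive semilinear elliptic equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a shorter proof of the main results of Casas, Mateos and Rösch on the discretization of a control problem for a semilinear elliptic equation with convection. The setting is theirs: a convex polygon or polyhedron, quasi-uniform meshes, and a nondecreasing, locally Lipschitz nonlinearity of arbitrary growth. The proof rests on one inequality. On fine meshes, after each nodal equation is multiplied by a positive weight, the discrete operator satisfies a strong monotonicity estimate for any two functions such that one is bounded in $L^\infty$ and their difference is bounded in $H^1$. For small mesh size $h$, this yields existence of a discrete state, error estimates, and uniqueness in any prescribed ball of $L^2$. Convergence of the discrete optimal controls follows by lower semicontinuity. For $C^2$ nonlinearities, under the second order sufficient condition, we recover the $L^2$ error $O(h)$ for the controls, and $O(h^2)$ for unconstrained piecewise linear controls.

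**Mathematics Subject Classification** 49M25 · 65N15 · 35J61 · 49K20

## 1 Introduction

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded convex polygon or polyhedron with boundary $\Gamma$. We are concerned with the problem

$$
(\mathrm P)\qquad \min_{u\in U_{\rm ad}} J(u):=\frac12\int_\Omega (y_u-y_d)^2\,dx+\frac\nu2\int_\Omega u^2\,dx ,
$$

in which the state $y_u$ is determined by

$$
Ay+b\cdot\nabla y+f(x,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma. \tag{1.1}
$$

Here $y_d\in L^2(\Omega)$, $\nu>0$, and $U_{\rm ad}=\{u\in L^2(\Omega):\alpha\le u\le\beta\text{ a.e.}\}$ with $-\infty\le\alpha<\beta\le\infty$. The operator $A$ is elliptic, and $f$ is nondecreasing and locally Lipschitz in $y$. The field $b$ need not be small, and its divergence need not have a sign. The precise hypotheses are stated in Sect. 2.

Casas, Mateos and Rösch studied this problem in [4] and its discretization in [5]. We reprove their theorems on the discrete state equation [5, Theorem 3.7], on the convergence of discrete optimal controls [5, Theorem 4.1], and on the $L^2$ error of the controls [5, Theorems 5.3 and 5.4], under the same hypotheses. No result of [4] or [5] is assumed. The maximum norm estimates for controls and adjoint states, which [5] derives afterwards as corollaries, are not revisited.

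Sect. 2 contains what we need about the continuous problem. In Sect. 3 we prove the key inequality, Lemma 3.1, and deduce the theorem on the discrete state. In [5] that theorem is reached in three stages: the linear equation, a bounded nonlinearity, and a truncation. Schatz's duality argument [14] is repeated for stability, uniqueness and convergence. Here existence, uniqueness and the energy estimate come directly from Lemma 3.1, for $f$ itself. Duality is needed once, for the $L^2$ error.

The uniqueness so obtained holds in balls of $L^2(\Omega)$, whereas [5] has it in balls of $L^\infty(\Omega)$. This is what shortens Sect. 4. The cost functional bounds the discrete optimal states in $L^2(\Omega)$, so the error estimates apply to them at once. The uniform integrability, Fatou and Stampacchia arguments of [5] are no longer needed. In Sect. 5 we estimate the control error without a discrete adjoint state or an abstract error theorem. We do not settle the question, raised in [5], of uniqueness among all discrete solutions for general $f$. Remark 3.4 answers it for a class of polynomial nonlinearities.

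Several ingredients are known. Testing a convection–diffusion equation with the solution times an invariant measure is a classical device. Le Bris, Legoll and Madiot [12] describe it and build on it a modified scheme for the linear equation. We use a supersolution instead of an invariant measure, and we do not change the scheme. The interpolation of a weighted finite element function is estimated by superapproximation, as in Nitsche and Schatz [13]. Test functions of this kind appear for linear convection problems in [7]. For coercive semilinear equations, Vexler [15] combines superapproximation with the monotonicity of $f$, after first bounding the discrete solution in $L^\infty(\Omega)$. The step that we have not found elsewhere is the pointwise sign argument in Lemma 3.1, which makes such a bound unnecessary. Sect. 5 is a direct version of the reasoning of Falk [10] and of Casas and Tröltzsch [6].

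NOTATION: We write $(\cdot,\cdot)$ for the scalar product of $L^2(\Omega)$ and $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. We use the spaces $V=H_0^1(\Omega)$, with $\|z\|_V=\|\nabla z\|_2$, and $W=H^2(\Omega)\cap V$ and $Y=V\cap C(\bar\Omega)$, with their natural norms. The embedding $W\subset Y$ is compact. We abbreviate $f(\cdot,y(\cdot))$ to $f(y)$, and set

$$
Ay=-\sum_{i,j}\partial_j(a_{ij}\partial_i y),\qquad A^*\psi=-\sum_{i,j}\partial_i(a_{ij}\partial_j\psi),
$$

$$
\mathcal Ay=Ay+b\cdot\nabla y,\qquad \mathcal A^*\psi=A^*\psi-\operatorname{div}(b\psi),
$$

$$
a(y,z)=\int_\Omega\Big(\sum_{i,j}a_{ij}\partial_iy\,\partial_jz+(b\cdot\nabla y)z\Big)dx,\qquad \langle F(y),z\rangle=a(y,z)+(f(y),z).
$$

## 2 Preliminary results

**Assumption 1.** The coefficients $a_{ij}$ are Lipschitz on $\bar\Omega$, and $\sum a_{ij}\xi_i\xi_j\ge\Lambda|\xi|^2$ for some $\Lambda>0$. Moreover, $\operatorname{div}b\in L^2(\Omega)$ and $b\in L^{\bar p}(\Omega)^n$, where $\bar p>2$ if $n=2$ and $\bar p\ge3$ if $n=3$.

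**Assumption 2.** The Carathéodory function $f$ is nondecreasing in $y$, and $f(0)\in L^2(\Omega)$. For every $M>0$, the Lipschitz constant $\phi_M(x)$ of $f(x,\cdot)$ on $[-M,M]$ defines a function in $L^2(\Omega)$.

Both assumptions are in force throughout. In Sects. 2 and 3, $C$ depends only on $\Omega$, the coefficients of $\mathcal A$, and the family of meshes. A constant or mesh threshold with a parameter, such as $C_M$, may also depend on that parameter and on $f$. It depends on $f$ only through upper bounds for $\|f(0)\|_2$ and $\|\phi_s\|_2$, $s>0$. We take $C_M$ nondecreasing in $M$.

By the Hölder and Sobolev inequalities, $a$ is bounded on $H^1(\Omega)\times H^1(\Omega)$. If $y,w\in Y$ and $|y|,|w|\le M$, then taking a difference quotient gives

$$
f(y)-f(w)=c\,(y-w)\quad\text{with }0\le c\le\phi_M. \tag{2.1}
$$

Since $V\subset L^4(\Omega)$, it follows that

$$
|\langle F(y)-F(w),z\rangle|\le C_M\|y-w\|_V\|z\|_V\qquad\forall z\in V. \tag{2.2}
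$$

The only elliptic regularity theorem we use is [11, Theorem 3.2.1.2]: on a bounded convex domain, a uniformly elliptic operator in divergence form with symmetric Lipschitz coefficients is an isomorphism from $W$ onto $L^2(\Omega)$. The results of this section are essentially those of [4]. The truncation in the next proof is taken from there, and the comparison argument from [5, Lemma 3.2].

**Lemma 2.1.** *Let $L\in\{\mathcal A,\mathcal A^*\}$ and $0\le c\in L^2(\Omega)$. Then $L+c:W\to L^2(\Omega)$ is an isomorphism, and its inverse preserves nonnegativity. If $(L+c)w=g$, then*

$$
\|w\|_\infty\le C\|g\|_2,\qquad \|w\|_W\le C(1+\|c\|_2)\|g\|_2 .
$$

*Proof.* The operator $L+c$ differs from the isomorphism $\frac12(A+A^*)$ by a first order term with coefficient in $L^{\bar p}$ and a zero order term with coefficient in $L^2$. Both are compact from $W$ to $L^2(\Omega)$, as one sees by approximating the coefficients by bounded ones. Hence $L+c$ is Fredholm of index zero, and the first assertion reduces to a maximum principle.

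Let $w\in W$ and $(\mathcal A^*+c)w\le0$. Testing with $z=\min\{w^+,\varepsilon\}$ gives

$$
\Lambda\|z\|_V^2\le-\int_\Omega w\,b\cdot\nabla z\,dx\le\varepsilon\|b\|_{L^2(\{0<w<\varepsilon\})}\|z\|_V .
$$

Thus $z/\varepsilon\to0$ in $V$ as $\varepsilon\to0$. But $z/\varepsilon$ increases to the indicator function of $\{w>0\}$, so $w\le0$. This settles $L=\mathcal A^*$. If $(\mathcal A+c)w\le0$, then $(w,g)=((\mathcal A+c)w,(\mathcal A^*+c)^{-1}g)\le0$ for all $0\le g\in L^2(\Omega)$. So again $w\le0$.

For the estimates, let $\eta=L^{-1}|g|\ge0$. Then $(L+c)(\eta\pm w)\ge0$, and therefore $|w|\le\eta\le C\|g\|_2$. The bound in $W$ follows from $Lw=g-cw$. □

**Theorem 2.2.** *For each $u\in L^2(\Omega)$, equation (1.1) has exactly one solution $y_u\in W$. It satisfies*

$$
\|y_u\|_\infty\le C\|u-f(0)\|_2,\qquad \|y_u\|_W\le C_M(\|u\|_2+1)\quad\text{for }M\ge\|y_u\|_\infty. \tag{2.3}
$$

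*If $u_k\rightharpoonup u$ in $L^2(\Omega)$, then $y_{u_k}\to y_u$ in $Y$.*

*Proof.* The map $S(y)=\mathcal A^{-1}(u-f(y))$ is continuous and compact on $C(\bar\Omega)$. If $y=tS(y)$ with $t\in[0,1]$, then (2.1) gives $(\mathcal A+tc)y=t(u-f(0))$. By Lemma 2.1, $y$ satisfies (2.3). Schaefer's theorem [9, §9.2.2] now provides a fixed point of $S$. Uniqueness follows from (2.1) and Lemma 2.1. Finally, $\{y_{u_k}\}$ is bounded in $W$, hence relatively compact in $Y$, and each of its weak limit points in $W$ solves (1.1). □

The next assumption is needed only in the rest of this section and in Sect. 5.

**Assumption 3.** The function $f$ is of class $C^2$ in $y$. For every $M$, the derivatives $f_y$ and $f_{yy}$ are bounded on $\Omega\times[-M,M]$, and $f_{yy}(x,\cdot)$ is uniformly continuous on $[-M,M]$, uniformly in $x$.

Under this assumption $y\mapsto f(y)$ is of class $C^2$ from $W$ to $L^2(\Omega)$. By Lemma 2.1 and the implicit function theorem, $u\mapsto y_u$ and $J$ are of class $C^2$ on $L^2(\Omega)$. With

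$$
z_v=(\mathcal A+f_y(y_u))^{-1}v,\qquad \varphi_u=(\mathcal A^*+f_y(y_u))^{-1}(y_u-y_d),
$$

the chain rule gives

$$
J'(u)v=(y_u-y_d,z_v)+\nu(u,v)=(\varphi_u+\nu u,v), \tag{2.4}
$$

$$
J''(u)v^2=\big(1-\varphi_uf_{yy}(y_u),z_v^2\big)+\nu\|v\|_2^2. \tag{2.5}
$$

A local minimizer $\bar u$ of (P), in the sense of $L^2(\Omega)$, satisfies $J'(\bar u)(u-\bar u)\ge0$ for all $u\in U_{\rm ad}$. Equivalently, $\bar u=\operatorname{Proj}_{[\alpha,\beta]}(-\varphi_{\bar u}/\nu)$. Hence $\bar u\in H^1(\Omega)$, and $\bar u\in W$ if $U_{\rm ad}=L^2(\Omega)$.

Let $C_{\bar u}$ be the cone of those $v\in L^2(\Omega)$ for which $J'(\bar u)v=0$, $v\ge0$ where $\bar u=\alpha$, and $v\le0$ where $\bar u=\beta$. The second order sufficient condition is

$$
J''(\bar u)v^2>0\qquad\forall v\in C_{\bar u}\setminus\{0\}. \tag{2.6}
$$

The following consequence is proved by the customary argument; compare [6].

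**Lemma 2.3.** *Let Assumption 3 hold, and let the local minimizer $\bar u$ satisfy (2.6). There is $\kappa>0$ such that*

$$
J'(u)(u-\bar u)\ge\kappa\|u-\bar u\|_2^2
$$

*for all $u\in U_{\rm ad}$ sufficiently close to $\bar u$ in $L^2(\Omega)$. In particular, $\bar u$ is a strict local minimizer.*

*Proof.* Otherwise there are admissible $u_k=\bar u+t_kv_k$ with $t_k\downarrow0$, $\|v_k\|_2=1$, $v_k\rightharpoonup v$ and $J'(u_k)v_k\le o(t_k)$. Expanding $J'$ at $\bar u$ gives

$$
t_k^{-1}J'(\bar u)v_k+J''(\bar u)v_k^2\le o(1).
$$

The first term is nonnegative and the second is bounded, so $J'(\bar u)v=0$. The sign conditions pass to the weak limit, so $v\in C_{\bar u}$.

The first term of (2.5) at $\bar u$, call it $Q(v)$, is weakly sequentially continuous, because $v\mapsto z_v$ is compact into $L^2(\Omega)$. Hence $Q(v)+\nu\le0$. This forces $v\ne0$ and, since $\|v\|_2\le1$, also $J''(\bar u)v^2\le0$. That contradicts (2.6). The last assertion follows by integrating along the segment from $\bar u$ to $u$. □

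## 3 Approximation of the state equation

Let $\{\mathcal T_h\}$ be a quasi-uniform family of triangulations of $\bar\Omega$ with mesh size $h\le1$. Let $Y_h\subset Y$ be the space of continuous piecewise affine functions that vanish on $\Gamma$. The discrete state equation is

$$
y_h\in Y_h,\qquad \langle F(y_h),z\rangle=(u,z)\quad\forall z\in Y_h. \tag{3.1}
$$

We use two standard facts [2, §§4.4–4.5]. First, if $w\in Y$ is piecewise $H^2$ and $D_h^2w$ is its elementwise Hessian, then the nodal interpolant $I_hw$ satisfies

$$
\|w-I_hw\|_2+h\|w-I_hw\|_V+h^{n/2}\|w-I_hw\|_\infty\le Ch^2\|D_h^2w\|_2. \tag{3.2}
$$

Second, piecewise affine functions $q$ satisfy the inverse inequality $\|q\|_s\le Ch^{n/s-n/p}\|q\|_p$ for $p\le s\le\infty$. Together with $V\subset L^6(\Omega)$, this gives

$$
\|e\|_\infty+\|\nabla e\|_3\le Ch^{-1/2}\|e\|_V\qquad\forall e\in Y_h. \tag{3.3}
$$

We now define the weight and the test functions:

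$$
\omega=1+(\mathcal A^*)^{-1}|\operatorname{div}b|,\qquad T_he=I_h(\omega e)\quad(e\in Y_h).
$$

By Lemma 2.1, $\omega\in H^2(\Omega)$ and $\omega\ge1$. The map $T_h$ multiplies each nodal value by a positive number, so it is a linear bijection of $Y_h$.

**Lemma 3.1.** *We have $\|T_he\|_V\le C\|e\|_V$ on $Y_h$. For every $\rho>0$ there is $h^*(\rho)>0$ such that*

$$
\langle F(v+e)-F(v),T_he\rangle\ge\frac\Lambda2\|e\|_V^2 \tag{3.4}
$$

*for all $h<h^*(\rho)$ and all $v,e\in Y_h$ with $\|v\|_\infty\le\rho$ and $\|e\|_V\le\rho$.*

The function $v+e$ is not assumed to be bounded in $L^\infty(\Omega)$ uniformly in $h$.

*Proof.* *Step 1. The weight.* By the definition of $\omega$,

$$
a(e^2,\omega)=a(e^2,1)+a(e^2,\omega-1)=(|\operatorname{div}b|-\operatorname{div}b,\,e^2)\ge0 .
$$

The product rule therefore gives

$$
a(e,\omega e)=\int_\Omega\omega\sum_{i,j}a_{ij}\partial_ie\,\partial_je\,dx+\frac12a(e^2,\omega)\ge\Lambda\|e\|_V^2 .
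$$

*Step 2. The remainder.* Put $z=T_he$ and $r=z-\omega e$. Since $e$ is piecewise affine, (3.3) yields

$$
\|D_h^2(\omega e)\|_2\le\|D^2\omega\|_2\|e\|_\infty+2\|\nabla\omega\|_6\|\nabla e\|_3\le Ch^{-1/2}\|e\|_V .
$$

By (3.2) and $n\le3$,

$$
\|r\|_V\le Ch^{1/2}\|e\|_V,\qquad \|r\|_\infty\le C_0\|e\|_V .
$$

Also $\|\omega e\|_V\le\|\omega\|_\infty\|e\|_V+\|\nabla\omega\|_4\|e\|_4\le C\|e\|_V$, so the bound for $T_h$ follows. With Step 1 we obtain $a(e,z)\ge(\Lambda-Ch^{1/2})\|e\|_V^2$.

*Step 3. The sign argument.* Put $d=f(v+e)-f(v)$ and $M=(1+C_0)\rho$. We claim that

$$
dz\ge-\phi_Mr^2\quad\text{a.e. in }\Omega .
$$

Consider a point where $dz<0$. Since $f$ is nondecreasing, $e$ has the sign of $d$ there. So $e$ and $z$ have opposite signs, and

$$
|r|=|z|+\omega|e| .
$$

Hence both $|z|$ and $|e|$ are at most $|r|\le C_0\rho$. In particular $|v+e|\le M$ at this point, and $|dz|\le\phi_M|e||z|\le\phi_Mr^2$. This proves the claim.

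Integrating, we get $(d,z)\ge-\|\phi_M\|_2\|r\|_4^2\ge-Ch\|\phi_M\|_2\|e\|_V^2$. The left side of (3.4) is thus at least

$$
\big(\Lambda-Ch^{1/2}-Ch\|\phi_M\|_2\big)\|e\|_V^2 ,
$$

and (3.4) holds for small $h$. □

**Theorem 3.2.** *Under Assumptions 1 and 2, for every $R>0$ there is $h_R>0$ with the following property. If $h<h_R$ and $\|u\|_2\le R$, then (3.1) has a solution $y_h$ such that:*

*(a) $\|y_h\|_\infty\le1+\|y_u\|_\infty$ and, for every $M\ge1+\|y_u\|_\infty$,*

$$
\|y_u-y_h\|_2+h\|y_u-y_h\|_V+h^{n/2}\|y_u-y_h\|_\infty\le C_M(\|u\|_2+1)h^2, \tag{3.5}
$$

*where $C_M$ does not depend on $u$, $h$ or $R$;*

*(b) every solution $\tilde y_h$ of (3.1) with $\|\tilde y_h\|_2\le R$ equals $y_h$.*

*Proof.* Write $y=y_u$ and $v=I_hy$. It suffices to treat $M=1+\|y\|_\infty$. By (2.3) and (3.2), both $M$ and $\|v\|_V$ are bounded by a constant $C_R$.

Let $\tilde y_h$ be as in (b). Test its equation with $\tilde y_h$, and use the monotonicity of $f$ and the inequality $\|w\|_4^2\le\|w\|_2^{1/2}\|w\|_6^{3/2}$. This gives

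$$
\Lambda\|\tilde y_h\|_V^2\le\tfrac12(\operatorname{div}b,\tilde y_h^2)+(u-f(0),\tilde y_h)\le C_R\big(\|\tilde y_h\|_V^{3/2}+1\big).
$$

We can therefore fix $\rho$, depending on $R$ but not on $u$ or $h$, such that $M\le\rho$ and $\|\tilde y_h-v\|_V+1\le\rho$ for all such $\tilde y_h$.

*Step 1. Existence and the energy estimate.* By (2.2), (2.3), (3.2) and the bound for $T_h$, there is $\delta=C_M(\|u\|_2+1)h$ such that

$$
|\langle F(v)-F(y),T_he\rangle|\le\frac\Lambda2\,\delta\,\|e\|_V\qquad\forall e\in Y_h .
$$

Since $\delta\le C_Rh$, (3.3) lets us choose $h_R\le h^*(\rho)$ so that, for $h<h_R$, the bound $\|e\|_V\le\delta$ implies $\|e\|_V\le1$ and $\|e\|_\infty\le1$.

Define a continuous map $P:Y_h\to Y_h$ by

$$
(\nabla P(e),\nabla z)=\langle F(v+e)-F(y),T_hz\rangle\qquad\forall z\in Y_h .
$$

By (3.4), $(\nabla P(e),\nabla e)\ge0$ on the sphere $\|e\|_V=\delta$. By the usual corollary of Brouwer's theorem [9, §9.1], $P$ has a zero $e$ with $\|e\|_V\le\delta$. Since $T_h$ is onto, $y_h=v+e$ solves (3.1). We have $\|y_h\|_\infty\le M$, and (3.2) gives the estimate of $\|y-y_h\|_V$ in (3.5).

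*Step 2. Uniqueness.* We have $\|y_h\|_\infty\le\rho$ and $\|\tilde y_h-y_h\|_V\le\rho$. Apply (3.4) to $y_h$ and the increment $\tilde y_h-y_h$. The left side is zero, so $\tilde y_h=y_h$.

*Step 3. The other norms.* Write $f(y)-f(y_h)=c(y-y_h)$ as in (2.1), and let $\psi=(\mathcal A^*+c)^{-1}(y-y_h)$. By Galerkin orthogonality, (2.2), (3.2) and Lemma 2.1,

$$
\|y-y_h\|_2^2=\langle F(y)-F(y_h),\psi-I_h\psi\rangle\le C_Mh\|y-y_h\|_V\|y-y_h\|_2 .
$$

This is the $L^2$ estimate. The $L^\infty$ estimate follows from it, from (3.2), and from $\|v-y_h\|_\infty\le Ch^{-n/2}\|v-y_h\|_2$. □

The next corollary is [5, Theorem 3.7], with a stronger last assertion.

**Corollary 3.3.** *Let $u\in L^2(\Omega)$ and $M\ge1+\|y_u\|_\infty$. For small $h$, (3.1) has exactly one solution $y_h$ with $\|y_h\|_\infty\le M$, and it satisfies (3.5). If $\tilde y_h\ne y_h$ are further solutions along a sequence $h\to0$, then $\|\tilde y_h\|_2\to\infty$, and hence $\|\tilde y_h\|_\infty\to\infty$.*

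*Proof.* Apply Theorem 3.2 with any $R\ge\max\{\|u\|_2,M|\Omega|^{1/2}\}$. For $h<h_R$, part (b) gives the uniqueness and shows that $\|\tilde y_h\|_2>R$. □

**Remark 3.4.** This remark is not used later. Suppose that (3.4) holds for all $v,e\in Y_h$ once $h$ is below some threshold. Then, for these $h$, equation (3.1) has exactly one solution for every $u\in L^2(\Omega)$. Uniqueness is immediate, and existence follows from Brouwer's argument on a large ball centered at $0$.

The proof of Lemma 3.1 shows that this is the case if $\sup_M\|\phi_M\|_2<\infty$, which covers [5, Theorem 3.5]. It is also the case for $f(x,y)=a_0(x)p(y)$, where $p$ is a nondecreasing polynomial and $a_0$ is bounded above and below by positive constants. Indeed, on each element $K$ we then have $d=a_0qe$, with $q\ge0$ a polynomial of bounded degree. Writing $r$ in the nodal basis shows that $|r|\le\operatorname{osc}_K\omega\,\|e\|_{L^\infty(K)}$ on $K$. Compactness on the reference simplex gives

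$$
|K|\,\|q\|_{L^\infty(K)}\|e\|_{L^\infty(K)}^2\le C'\int_Kqe^2\,dx .
$$

Hence $\int_K|dr|\,dx\le C''\operatorname{osc}_K\omega\int_Kde\,dx$, with $C''$ depending on $a_0$ and the degree of $p$. Since $\omega\ge1$ is uniformly continuous, $(d,T_he)\ge0$ for small $h$, and this replaces Step 3 in the proof of the lemma.

## 4 Approximation of the control problem (P)

From now on, constants may depend on all the data and on the family of minimizers under consideration, but not on $h$.

Let $\mathcal U_h$ be either the space $\mathcal U_h^0$ of piecewise constant functions or the space $\mathcal U_h^1$ of continuous piecewise affine functions. Put $U_{{\rm ad},h}=\mathcal U_h\cap U_{\rm ad}$. A pair $(y_h,u_h)\in Y_h\times U_{{\rm ad},h}$ is *feasible* if it satisfies (3.1) with $u=u_h$. The discrete problem is

$$
(\mathcal P_h)\qquad\text{minimize }\ \mathcal J(y_h,u_h):=\frac12\|y_h-y_d\|_2^2+\frac\nu2\|u_h\|_2^2\ \text{ over all feasible pairs}.
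$$

Let $\{\chi_j\}$ be the usual basis of $\mathcal U_h$, consisting of indicator functions or of hat functions. In both cases it is a nonnegative partition of unity. Define

$$
\Pi_hu=\sum_ju_j\chi_j,\qquad u_j=\frac{(u,\chi_j)}{(1,\chi_j)} .
$$

This is the $L^2$ projection in the first case and Carstensen's operator [3] in the second. Clearly $\Pi_hU_{\rm ad}\subset U_{{\rm ad},h}$. The following properties are known [3, 8].

**Lemma 4.1.** *We have $\Pi_hu\to u$ in $L^2(\Omega)$ for every $u\in L^2(\Omega)$. For $u,g\in H^1(\Omega)$,*

$$
\|u-\Pi_hu\|_2\le Ch\|\nabla u\|_2,\qquad |(g,u-\Pi_hu)|\le Ch^2\|\nabla g\|_2\|\nabla u\|_2 .
$$

*Proof.* Let $N(u)^2=\sum_j\int_\Omega(u-u_j)^2\chi_j\,dx$. Jensen's inequality gives $\|u-\Pi_hu\|_2\le N(u)$. Since $(u-u_j,\chi_j)=0$,

$$
|(g,u-\Pi_hu)|=\Big|\sum_j\int_\Omega(g-g_j)(u-u_j)\chi_j\,dx\Big|\le N(g)N(u).
$$

The number $u_j$ minimizes $t\mapsto\int_\Omega(u-t)^2\chi_j\,dx$. Taking $t=0$ gives $N(u)\le\|u\|_2$.

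The supports of the $\chi_j$ lie in balls $B_j$ of radius $h$ with uniformly bounded overlap. On a convex set, the Poincaré constant for functions of mean zero is at most the diameter [1]. Taking for $t$ the mean of $u$ on $\Omega\cap B_j$ therefore gives $N(u)\le Ch\|\nabla u\|_2$. This proves the estimates, and the convergence follows by density. □

Theorems 2.2 and 3.2 and Lemma 4.1 have two immediate consequences.

**(A)** If feasible pairs $(y_h,u_h)$ are bounded in $L^2(\Omega)\times L^2(\Omega)$, then for small $h$ they satisfy (3.5) with $u=u_h$ and a fixed $M$. In particular, the $y_h$ are then bounded in $Y$, and $u_h\rightharpoonup u$ in $L^2(\Omega)$ implies $y_h\to y_u$ in $Y$.

**(B)** For each $u\in U_{\rm ad}$ and small $h$, there are feasible pairs $(y_h,\Pi_hu)$ whose costs tend to $J(u)$.

We can now prove [5, Theorem 4.1], with uniform convergence of the states in addition.

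**Theorem 4.2.** *Under Assumptions 1 and 2, there is $h_0>0$ such that $(\mathcal P_h)$ has a solution for each $h<h_0$. Every family $\{(\bar y_h,\bar u_h)\}_{h<h_0}$ of solutions is bounded in $Y\times L^2(\Omega)$, and so has weakly convergent subsequences in $V\times L^2(\Omega)$. If $(\bar y,\bar u)$ is the weak limit along a sequence $h\to0$, then $\bar u$ solves (P), $\bar y=y_{\bar u}$, and the convergence is strong in $Y\times L^2(\Omega)$.*

*Proof.* Fix $u^0\in U_{\rm ad}$. By (B), for small $h$ there is a feasible pair of cost at most $J(u^0)+1$. The feasible set is closed and $\mathcal J$ is coercive, so $(\mathcal P_h)$ has solutions. They lie in a fixed ball of $L^2(\Omega)\times L^2(\Omega)$.

By (A), for $h_0$ small enough they are bounded in $Y\times L^2(\Omega)$, and $\bar y_h\to y_{\bar u}$ in $Y$ along the given sequence. The set $U_{\rm ad}$ is weakly closed, so $\bar u\in U_{\rm ad}$. For any $u\in U_{\rm ad}$, weak lower semicontinuity and (B) give

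$$
J(\bar u)\le\liminf_{h\to0}\mathcal J(\bar y_h,\bar u_h)\le\limsup_{h\to0}\mathcal J(\bar y_h,\bar u_h)\le J(u). \tag{4.1}
$$

Thus $\bar u$ is optimal. The choice $u=\bar u$ shows that $\|\bar u_h\|_2\to\|\bar u\|_2$, so the controls converge strongly. □

The same argument gives the converse statement of [5, Theorem 4.2 and Remark 4.3].

**Theorem 4.3.** *Under Assumptions 1 and 2, let $\bar u$ be a strict local minimizer of (P). For small $h$ there are local minimizers of $(\mathcal P_h)$ that converge to $(y_{\bar u},\bar u)$ in $Y\times L^2(\Omega)$.*

*Proof.* Choose $\varepsilon>0$ such that $\bar u$ is the only minimizer of $J$ on $\{u\in U_{\rm ad}:\|u-\bar u\|_2\le\varepsilon\}$. Add the constraint $\|u_h-\bar u\|_2\le\varepsilon$ to $(\mathcal P_h)$. It is satisfied by $\Pi_h\bar u$ for small $h$, so we may repeat the preceding proof with $u^0=u=\bar u$. By (4.1), every weak limit point of the discrete controls equals $\bar u$, and the convergence is strong. The added constraint is therefore inactive for small $h$. □

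## 5 Error estimates

We first show that a discrete local minimizer satisfies the optimality condition of the continuous problem, in discrete directions, up to an error of order $h^2$.

**Lemma 5.1.** *Let Assumptions 1–3 hold, and let $(\bar y_h,\bar u_h)$ be local minimizers of $(\mathcal P_h)$ that are bounded in $L^2(\Omega)\times L^2(\Omega)$. Then, for small $h$,*

$$
J'(\bar u_h)(\bar u_h-u_h)\le Ch^2\|\bar u_h-u_h\|_2\qquad\forall u_h\in U_{{\rm ad},h}.
$$

*Proof.* Put $y=y_{\bar u_h}$, $c=f_y(y)$, $c_h=f_y(\bar y_h)$ and $v=u_h-\bar u_h$. By (A) and Assumption 3, the functions $c$ and $c_h$ are nonnegative and uniformly bounded, and

$$
\|y-\bar y_h\|_2+\|c-c_h\|_2\le Ch^2 .
$$

Apply Theorem 3.2 with $R=1$ to the linear function $(x,t)\mapsto c_h(x)t$. The threshold and the constants are uniform, because the $c_h$ are uniformly bounded. By linearity, for small $h$ the problem

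$$
z_h\in Y_h,\qquad a(z_h,w)+(c_hz_h,w)=(v,w)\quad\forall w\in Y_h
$$

is uniquely solvable, and $\|z_h-\hat z\|_2\le Ch^2\|v\|_2$, where $\hat z=(\mathcal A+c_h)^{-1}v$.

The function $z=(\mathcal A+c)^{-1}v$ satisfies $(\mathcal A+c)(z-\hat z)=(c_h-c)\hat z$. Lemma 2.1 gives

$$
\|z-\hat z\|_\infty\le C\|c_h-c\|_2\|\hat z\|_\infty\le Ch^2\|v\|_2 .
$$

Hence $\|z-z_h\|_2\le Ch^2\|v\|_2$.

The matrix of the problem for $z_h$ is the Jacobian of (3.1) at $\bar y_h$. By the implicit function theorem there is, for small $t\ge0$, a differentiable curve of feasible pairs $(y_h(t),\bar u_h+tv)$ with $y_h(0)=\bar y_h$ and $y_h'(0)=z_h$. Local optimality implies

$$
(\bar y_h-y_d,z_h)+\nu(\bar u_h,v)\ge0 .
$$

Comparing with (2.4), we obtain

$$
J'(\bar u_h)v\ge(y-\bar y_h,z)+(\bar y_h-y_d,z-z_h)\ge-Ch^2\|v\|_2 .\qquad\square
$$

The last theorem comprises [5, Theorems 5.3 and 5.4].

**Theorem 5.2.** *Let Assumptions 1–3 hold, and let $\bar u$ be a local minimizer of (P) satisfying (2.6). Let $(\bar y_h,\bar u_h)$ be any local minimizers of $(\mathcal P_h)$ that converge to $(y_{\bar u},\bar u)$ in $L^2(\Omega)\times L^2(\Omega)$. Then, for small $h$,*

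$$
\|\bar u-\bar u_h\|_2\le Ch^s ,
$$

*where $s=2$ if $U_{\rm ad}=L^2(\Omega)$ and $\mathcal U_h=\mathcal U_h^1$, and $s=1$ in all other cases.*

Such discrete local minimizers exist by Lemma 2.3 and Theorem 4.3.

*Proof.* There are $u_h\in U_{{\rm ad},h}$ with

$$
\|u_h-\bar u\|_2\le Ch^s,\qquad J'(\bar u)(u_h-\bar u)\le Ch^{2s}.
$$

If $s=2$, take $u_h=I_h\bar u$ and use $\bar u\in W$ and $J'(\bar u)=0$. If $s=1$, take $u_h=\Pi_h\bar u$ and apply Lemma 4.1 with $g=\varphi_{\bar u}+\nu\bar u\in H^1(\Omega)$.

Let $E=\|\bar u_h-\bar u\|_2$. Since $J$ is of class $C^2$, its derivative is Lipschitz near $\bar u$. Lemmas 2.3 and 5.1 give, for small $h$,

$$
\begin{aligned}
\kappa E^2&\le J'(\bar u_h)(\bar u_h-\bar u)\\
&=J'(\bar u_h)(\bar u_h-u_h)+[J'(\bar u_h)-J'(\bar u)](u_h-\bar u)+J'(\bar u)(u_h-\bar u)\\
&\le Ch^2(E+h^s)+CEh^s+Ch^{2s}.
\end{aligned}
$$

Since $s\le2$, Young's inequality yields $E\le Ch^s$. □

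## References

1. Bebendorf, M.: A note on the Poincaré inequality for convex domains. Z. Anal. Anwend. **22**, 751–756 (2003)
2. Brenner, S.C., Scott, L.R.: The Mathematical Theory of Finite Element Methods, 3rd edn. Springer, New York (2008)
3. Carstensen, C.: Quasi-interpolation and a posteriori error analysis in finite element methods. M2AN Math. Model. Numer. Anal. **33**, 1187–1202 (1999)
4. Casas, E., Mateos, M., Rösch, A.: Analysis of control problems of nonmontone semilinear elliptic equations. ESAIM Control Optim. Calc. Var. **26**, Paper No. 80 (2020)
5. Casas, E., Mateos, M., Rösch, A.: Numerical approximation of control problems of non-monotone and non-coercive semilinear elliptic equations. Numer. Math. **149**, 305–340 (2021)
6. Casas, E., Tröltzsch, F.: A general theorem on error estimates with application to a quasilinear elliptic optimal control problem. Comput. Optim. Appl. **53**, 173–206 (2012)
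7. Christiansen, S.H., Halvorsen, T.G., Sørensen, T.M.: Stability of an upwind Petrov Galerkin discretization of convection diffusion equations. arXiv:1406.0390 (2014)
8. de los Reyes, J.C., Meyer, C., Vexler, B.: Finite element error analysis for state-constrained optimal control of the Stokes equations. Control Cybern. **37**, 251–284 (2008)
9. Evans, L.C.: Partial Differential Equations, 2nd edn. American Mathematical Society, Providence (2010)
10. Falk, R.S.: Approximation of a class of optimal control problems with order of convergence estimates. J. Math. Anal. Appl. **44**, 28–47 (1973)
11. Grisvard, P.: Elliptic Problems in Nonsmooth Domains. Pitman, Boston (1985)
12. Le Bris, C., Legoll, F., Madiot, F.: Stable approximation of the advection-diffusion equation using the invariant measure. arXiv:1609.04777 (2016)
13. Nitsche, J.A., Schatz, A.H.: Interior estimates for Ritz-Galerkin methods. Math. Comput. **28**, 937–958 (1974)
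14. Schatz, A.H.: An observation concerning Ritz-Galerkin methods with indefinite bilinear forms. Math. Comput. **28**, 959–962 (1974)
15. Vexler, B.: A priori error estimates for finite element discretization of semilinear elliptic equations with non-Lipschitz nonlinearities. ESAIM Math. Model. Numer. Anal. **59**, 1095–1112 (2025)
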